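# Sharp Proximal Evaluation Bounds for Linearized Nonsmooth Trust-Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Baraldi and Kouri showed that one evaluation of a proximity operator yields a trust-region step with a fraction of Cauchy decrease. We determine how much of the *optimal* decrease a given number of evaluations can guarantee. We consider a linear model plus a black-box convex term, and assume that the proximal gradient path meets the trust-region boundary at a step length in a known interval $[t_{\min},t_{\max}]$. Let $R=t_{\max}/t_{\min}$. In infinite dimensions, the best fraction that a deterministic solver can guarantee with $N$ evaluations is $R^{-1/(4^N-2)}$, up to absolute constants. A simple search attains this rate with asymptotically half as many evaluations as bisection. The matching bound holds for indicator functions of polyhedra, with arbitrary query points and free function values. We also find the exact exponent for every schedule of parallel evaluations. Finally, we show that randomization lowers the asymptotic expected cost of obtaining half of the optimal decrease, but only by a constant factor.

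**Keywords** Nonsmooth Optimization · Trust Regions · Proximity Operator · Cauchy Point · Oracle Complexity

**Mathematics Subject Classification (2020)** 65K05 · 90C25 · 90C30 · 90C60

## 1 Introduction

The trust-region method of Baraldi and Kouri [1] minimizes the sum of a smooth function and a proper, closed and convex function $\phi$ on a Hilbert space $X$. At an iterate $x$, it approximately solves

$$\min_{s\in X}\ \{m(s):=\tfrac12\langle Bs,s\rangle+\langle g,s\rangle+\phi(x+s)\}\qquad\text{subject to}\qquad\|s\|\le\Delta. \tag{1}$$

Like its predecessors for constrained problems [7], the method searches along the proximal gradient path, paying one proximal evaluation per trial step length. In [2], this search is replaced by a single evaluation at a step length in $[t_{\min},t_{\max}]$, followed by a rescaling. The resulting spectral Cauchy point satisfies the fraction of Cauchy decrease (FCD) condition. It is also the first iterate of the spectral proximal gradient and truncated conjugate gradient (CG) solvers of [2]. A topology optimization experiment there suggests that dropping the search can harm step quality. In this paper, we quantify the worst-case trade-off between step quality and proximal evaluations.

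For $\phi=0$ and positive definite $B$, Yuan [14] proved that truncated CG attains half of the optimal decrease. Wei, Zhu and Xia [12] proved a constant-fraction guarantee for projected gradient descent relative to the radius that the iterate reaches. To meet a prescribed radius, one must still select a step length. Bisection in logarithmic scale is a familiar tool for such selections [3,9]. For ball-constrained proximal steps [5], the search of Qian and Richtárik [11] reaches relative radius tolerance $\delta$ in about $\log_2(\delta^{-1}\ln R)$ evaluations, where $R=t_{\max}/t_{\min}$. Orseau and Hutter [10] use function values and convexity to shrink brackets in one-dimensional minimization, an idea that our search shares. Lower bounds are known for proximal minimization with prescribed step lengths [6], for finite sums [13], and for weak proximal oracles [4]. They do not cover our question, in which one well-chosen evaluation solves the problem exactly.

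We isolate the cost of the trust-region constraint by taking $B=0$, and we assume that the path meets the boundary at some step length in $[t_{\min},t_{\max}]$. Solvers access $\phi$ only through its proximity operator and its values. Our upper bounds hold in any Hilbert space, and our lower bounds are stated for separable infinite-dimensional spaces. We establish two main results.

1. If a deterministic solver makes $P_j$ simultaneous evaluations in round $j=1,\dots,N$, then the best fraction of the optimal decrease that it can guarantee is, up to absolute constants,
$$R^{-1/(Q-2)},\qquad Q:=\prod_{j=1}^N(3P_j+1). \tag{2}$$
For one, two, three and four sequential evaluations, the exponents are $1/2$, $1/14$, $1/62$ and $1/254$. Half of the optimal decrease therefore costs $\log_4\log_2R+O(1)$ evaluations.
2. A randomized solver obtains half of the optimal decrease with $\log_{2\mathrm e}\log_2R+O(1)$ expected evaluations. Every randomized solver that always does so needs at least $\log_{16}\log_2R-O(1)$.

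The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [8]. As in [4], the oracle hides a vertex of a polytope. To handle randomization, we adapt from [13] the idea of making the answers insensitive to small components along undiscovered directions.

Section 2 describes the oracle model. Section 3 develops the search, and Section 4 proves the lower bounds. Section 5 returns to quadratic models and the solvers of [2].

## 2 Notation and Oracle Assumptions

Fix $x\in\operatorname{dom}\phi$ and $g\in X$. The linearized decrease and its optimal value are

$$D(s):=\phi(x)-\phi(x+s)-\langle g,s\rangle,\qquad v:=\sup_{\|s\|\le\Delta}D(s).$$

The function $D$ is concave with $D(0)=0$. The proximal gradient path is

$$s(t):=\operatorname{Prox}_{t\phi}(x-tg)-x=\operatorname*{arg\,max}_{s\in X}\{D(s)-\tfrac1{2t}\|s\|^2\}.$$

By [2, Prop. 1], $\|s(t)\|$ is nondecreasing and $\|s(t)\|/t$ is nonincreasing in $t$. Replacing $D$ by $\Delta^{-2}D(\Delta\,\cdot)$ changes neither step lengths nor ratios of decreases, so we take $\Delta=1$ in Sections 2–4.

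**Assumption 1 (Safeguards)** *There exists $t_\star\in[t_{\min},t_{\max}]\subset(0,\infty)$ with $\|s(t_\star)\|=\Delta$.*

We write $\lambda_\star:=1/t_\star$. A *solver* is given $x$, $g$, $\Delta$, $t_{\min}$ and $t_{\max}$. It may evaluate $\operatorname{Prox}_{t\phi}(y)$ for any $y\in X$ and any $t>0$, and only these evaluations are counted. Values of $\phi$ are free, provided that, whatever the answers, only finitely many are requested in succession. The solver returns $s$ with $\|s\|\le\Delta$, and it *attains the fraction* $D(s)/v$.

A solver has *schedule* $(P_1,\dots,P_N)$, where $N,P_j\ge1$, if it works in $N$ rounds and submits $P_j$ proximal evaluations at once in round $j$. We define $Q\ge4$ by (2). The actions of a randomized solver are measurable functions of a random seed and the previous answers.

For $\lambda>0$, one evaluation provides $s=s(1/\lambda)$, $r=\|s\|$, and

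$$\hat s(\lambda):=\frac{s}{\max\{1,r\}},\qquad A(\lambda):=\frac{D(s)}{\max\{1,r\}},\qquad U(\lambda):=D(s)+\lambda r(1-r).$$

The next proposition shows that $A$ and $U$ bracket $v$.

**Proposition 1 (Properties of $A$ and $U$)**

a: *We have $D(s)\ge\lambda r^2$ and $0\le A\le D(\hat s)\le v\le U$.*

b: *If $r\le1$, then $U\le\max\{2A,\sqrt{\lambda A}\}$.*

c: *If $r>1$, then $A\ge\lambda r$ and $U\le rA\le A^2/\lambda$.*

d: *Under Assumption 1, $v\ge\lambda_\star$, the number $r$ lies between $1$ and $\lambda_\star/\lambda$, and $U\le A\max\{\lambda/\lambda_\star,\lambda_\star/\lambda\}$.*

*Proof* The optimality condition for $s$ is
$$D(s')\le D(s)+\lambda\langle s,s'-s\rangle\qquad\forall\,s'\in X.$$
Taking $s'=0$ gives $D(s)\ge\lambda r^2$, and maximizing over the unit ball gives $v\le U$. Concavity gives $D(\hat s)\ge A$. This proves a.

For b, put $\xi=\lambda r^2\le A$, so that $U=A+\sqrt{\lambda\xi}-\xi$. The function $\sqrt{\lambda\xi}-\xi$ increases on $[0,\lambda/4]$ and has maximum value $\lambda/4$. Hence $U\le\sqrt{\lambda A}$ if $A\le\lambda/4$, and $U\le2A$ otherwise.

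Part c follows from $U\le D(s)=rA$ and part a.

For d, part a at $\lambda_\star$ gives $v\ge\lambda_\star$. The two monotonicity properties of the path locate $r$. If $r\le1$, then $U\le D(s)+D(s)(1-r)/r=A/r$. If $r>1$, then $U\le rA$. □

By part d, $s(t_\star)$ is optimal, and $N$ steps of bisection on $\ln t$ guarantee the fraction $R^{-1/2^N}$.

## 3 Proximal Search Algorithms

Our search maintains a bracket for the optimal decrease $v$ and uses it to choose the step length. Its speed comes from the following observation: in logarithmic scale, a bracket that is still wide after an evaluation lies at least its own length away from $\lambda$.

**Lemma 1** *Suppose $a'>0$, $a'\ge A(\lambda)$ and $2a'<b'\le U(\lambda)$. Then $\lambda\ge b'^2/a'$ or $\lambda\le a'^2/b'$.*

*Proof* Proposition 1b gives $b'\le\sqrt{\lambda a'}$ if $r\le1$. Proposition 1c gives $b'\le a'^2/\lambda$ if $r>1$. □

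### 3.1 Deterministic Search

The search is listed in Algorithm 1. For sequential evaluations, it simply uses the step length $1/\sqrt{ab}$.

---

**Algorithm 1** Proximal Bracketing Search

**Require:** Positive numbers $a,b$ and a schedule $(P_1,\dots,P_N)$

1. **for** $j=1,\dots,N$ **do**
2. &emsp;Set $\kappa\leftarrow(b/a)^{1/(3P_j+1)}$ and $\lambda_i\leftarrow a\kappa^{3i-1}$ for $i=1,\dots,P_j$
3. &emsp;Evaluate $s(1/\lambda_i)$ for $i=1,\dots,P_j$
4. &emsp;Set $a\leftarrow\max\{a,\max_iA(\lambda_i)\}$ and $b\leftarrow\min\{b,\min_iU(\lambda_i)\}$
5. **end for**
6. Return $\hat s(\lambda)$ for the evaluated $\lambda$ with the largest $A(\lambda)$

---

**Lemma 2** *A round of Algorithm 1 replaces $(a,b)$ by a pair $(a',b')$ with $b'/a'\le\max\{2,\kappa\}$.*

*Proof* Suppose not. Then $b/a>2$, so $\kappa>1$. By Lemma 1, none of $\lambda_1,\dots,\lambda_{P_j}$ belongs to $J=[a'/\kappa,\kappa b']$. Extend the grid by $\lambda_0=a/\kappa$ and $\lambda_{P_j+1}=\kappa b$. Since $J\subseteq[\lambda_0,\lambda_{P_j+1}]$, it lies between two consecutive grid points, whose ratio is $\kappa^3$. However, the endpoints of $J$ have ratio $\kappa^2b'/a'>\kappa^3$. □

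The safeguards do not bound $v$ from above, and no step is available initially. The following initialization accounts for both facts.

**Theorem 1** *Let Assumption 1 hold and set $\Gamma=\max\{2,R^{1/(Q-2)}\}$. Algorithm 1, started with $a=1/(\Gamma t_{\max})$ and $b=\Gamma/t_{\min}$, finds $\lambda$ with $A(\lambda)\ge v/\Gamma$. It therefore attains at least the fraction $\min\{\frac12,R^{-1/(Q-2)}\}$.*

*Proof* Suppose that every evaluation has $A<v/\Gamma$, and put $\nu=\min\{v,\Gamma/t_{\min}\}$. Since $v\ge\lambda_\star\ge1/t_{\max}$, the inequalities $\Gamma a\le v$ and $b\ge\nu$ hold throughout.

Initially, $b/a=\Gamma^2R\le\Gamma^Q$. By Lemma 2, the last round starts with $b/a\le\Gamma^{3P_N+1}$, so it has $\kappa\le\Gamma$. In that round,
$$\lambda_1=a\kappa^2\le\Gamma v,\qquad\lambda_{P_N}=b/\kappa^2\ge\nu/\Gamma^2,\qquad\lambda_{i+1}\le\Gamma^3\lambda_i.$$
The first grid point $\lambda$ with $\lambda\ge\nu/\Gamma^2$ therefore satisfies $\lambda\le\Gamma v$. We apply Proposition 1 at this point.

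- If $r\le1$, then $v\le\max\{2A,\sqrt{\Gamma vA}\}$.
- If $r>1$ and $\nu=v$, then $A^2\ge\lambda v\ge v^2/\Gamma^2$.
- If $r>1$ and $\nu=\Gamma/t_{\min}$, then $r\le\lambda_\star/\lambda\le\Gamma$ and $v\le rA$.

Each case gives $A\ge v/\Gamma$, a contradiction. □

Thus $\lceil\log_4(2+\log_2R)\rceil$ sequential evaluations give half of the optimal decrease. For example, four suffice when $R=10^{24}$. The base four persists when the step is refined.

**Proposition 2** *Let Assumption 1 hold and $0<\delta\le\frac12$. A fraction of at least $1-\delta$ is attainable with at most $\log_4((2+\log_2R)/\delta)+\frac52$ evaluations.*

*Proof* Consider evaluations $s_-,s_+$ at $\lambda_->\lambda_+$ with norms $r_-=1-p\le1$ and $r_+=1+q>1$. The point $\bar s=(qs_-+ps_+)/(p+q)$ lies in the unit ball. Put $\eta=pq/(p+q)$, and average the bounds $v\le U(\lambda_\pm)$ with the same weights. Concavity and the Cauchy–Schwarz inequality give
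$$\begin{aligned}v-D(\bar s)&\le\eta(\lambda_--\lambda_+-\lambda_-p-\lambda_+q)\\&\le\eta(\lambda_--\lambda_+)-\eta^2(\sqrt{\lambda_-}+\sqrt{\lambda_+})^2\le\tfrac14(\sqrt{\lambda_-}-\sqrt{\lambda_+})^2.\end{aligned}$$
The final bound also holds with $\lambda_+=0$ and $\bar s=s_-$, since $r_-(1-r_-)\le\frac14$.

Use Theorem 1 to find $A\ge v/2$, and put $b=2A\in[v,2v]$. An evaluation at $\lambda_-=b$ has $r\le1$ by Proposition 1c. Starting from $\lambda_+=0$, bisect $[\sqrt{\lambda_+},\sqrt{\lambda_-}]$ according to whether $r\le1$. After $n=\lceil\log_4(1/(2\delta))\rceil$ bisections, the error is at most $4^{-n}b/4\le\delta v$. Adding the counts proves the claim. □

### 3.2 Randomized Search

The randomized search first evaluates $\lambda=1/t_{\min}$ and sets $(a,b)=(A,U)$. While $b>2a$, it draws $\ln\lambda$ uniformly from $[\ln a,\ln b]$, evaluates, and updates $(a,b)$. The update and the returned point are as in Algorithm 1.

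**Theorem 2** *Let Assumption 1 hold with $R\ge2$. The randomized search always attains at least the fraction $\frac12$. Its expected number of evaluations is at most $2+\log_{2\mathrm e}\log_2R$.*

*Proof* Throughout, $a\le v\le b$, and $a$ is the largest $A$ found. This gives the fraction at termination. Initially, $b/a\le R$ by Proposition 1d.

Consider one iteration. Map $[\ln a,\ln b]$ affinely onto $[0,1]$, and let $\xi$ and $c$ be the images of $\ln v$ and $\ln\lambda$. Let $\ell$ be the length of the image of the new bracket, with $\ell=0$ if the search stops. If the search continues, this image contains $\xi$ and, by Lemma 1, has distance at least $\ell$ from $c$. Hence $\ell\le\frac12$, so the search terminates.

For $0\le d\le\frac12$, the event $\ell>d$ requires
$$c>\max\{\xi,d\}+d\qquad\text{or}\qquad c<\min\{\xi,1-d\}-d.$$
For every $\xi\in[0,1]$, these two conditions have total probability $1-2d$. Thus $Z=-\ln\ell$ stochastically dominates $\ln2$ plus a standard exponential variable.

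Let $\gamma=\ln(2\mathrm e)$ and $Y=\ln\log_2(b/a)$. Define a potential equal to $Y+\gamma$ while the search runs, and to zero afterwards. Its next value is $Y-Z+\gamma$ if $Z<Y$ and zero otherwise, which is nonincreasing in $Z$. This value vanishes if $Y\le\ln2$. Otherwise, with $y=Y-\ln2$, its conditional expectation is at most
$$\int_0^y(y-u+\gamma)\mathrm e^{-u}\,\mathrm du=y+(1-\mathrm e^{-y})\ln2\le Y.$$
Each iteration therefore lowers the nonnegative potential by at least $\gamma$ in expectation. The expected number of iterations is at most $(\ln\log_2R+\gamma)/\gamma$, to which we add the initial evaluation. □

## 4 Lower Bounds

In this section, $X$ is separable and infinite dimensional. We write $X=\mathbb R\times H$ with points $(w,u)$, and identify $H$ with $\{0\}\times H$. We take $x=0$ and $g=(-M,0)$ with $M>0$. The function $\phi$ is the indicator of a polyhedron $K\ni0$, that is, of a finite intersection of closed half-spaces.

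With these choices, $D(w,u)=Mw$ on $K$ and $s(t)=\Pi_K(Mt,0)$, where $\Pi_K$ is the projection onto $K$. Every proximal evaluation projects some point $(\tau,y)$, and every function value tests membership in $K$. We repeatedly use that $s\in K$ equals $\Pi_K(p)$ if and only if

$$\langle p-s,s'-s\rangle\le0\qquad\forall\,s'\in K. \tag{3}$$

### 4.1 Inner and Outer Polyhedra

For a finite-dimensional subspace $V\subset H$ and a set $C\subset\mathbb R\times V$, let $\operatorname{cyl}_VC:=C+V^\perp$, with the complement taken in $H$.

Let $a>0$ and $0<b\le\frac12$. An *$(a,b)$-state* consists of such a subspace $V$, a polytope $C\subset[0,\frac12]\times V$ containing $0$, vectors $h,z\in V$, and a number $\mu\ge0$ satisfying

$$w\le\mu+\langle h,u\rangle\ \text{ on }C,\qquad\mu+\|h\|\le a,\qquad\langle h,z\rangle=0,\qquad\|z\|\le\tfrac12. \tag{4}$$

Its inner and outer sets are
$$\mathcal I:=\operatorname{cyl}_VC,\qquad\mathcal O:=\operatorname{cyl}_V\operatorname{conv}\big(C\cup([0,b]\times\{z\})\big).$$
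Points of $\mathcal I$ in the unit ball have $w\le a$, whereas $\mathcal O$ leaves room for a hidden point with $w=b$. We call $p\in X$ *settled* if $\Pi_{\mathcal O}(p)\in\mathcal I$.

Given orthonormal $e_1,e_2\in V^\perp$ and $\varepsilon\ge0$, define the slab
$$S:=\{(w,u):|\langle u,e_1\rangle|\le\varepsilon,\ |\langle u,e_2\rangle|\le\varepsilon\}.$$
A pair of closed convex sets $\mathcal I'\subseteq\mathcal O'$ *refines* $(\mathcal I,\mathcal O)$ on $S$ if

$$\mathcal O'\subseteq\mathcal O,\qquad\mathcal I\cap S\subseteq\mathcal I',\qquad\operatorname{dist}(s,\mathcal I)\le8\varepsilon\quad\forall\,s\in\mathcal I'\cap S. \tag{5}$$

Refinement preserves earlier answers at points $p\in S$ in the following sense.

- **(R1)** If $p$ is settled, then it stays settled with the same projection. Indeed, $\Pi_{\mathcal O}$ does not change components in $V^\perp$, so $\Pi_{\mathcal O}(p)\in\mathcal I\cap S\subseteq\mathcal I'\subseteq\mathcal O'\subseteq\mathcal O$.
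- **(R2)** If $p\in\mathcal I$, then $p\in\mathcal I'$. If $\operatorname{dist}(p,\mathcal I)>8\varepsilon$, then $p\notin\mathcal I'$.

The next lemma is a converse to Lemma 1. It applies to every query point in the slab, on or off the proximal gradient ray.

**Lemma 3 (Refinement)** *Consider an $(a,b)$-state, numbers $a\le\alpha\le\beta\le b$ and $0\le\varepsilon\le\alpha/(4\beta)$, and orthonormal $e_1,e_2\in V^\perp$. There is a $(6\alpha,\beta/6)$-state that refines the given state on $S$ and settles every $(\tau,y)\in S$ with*
$$\tau\notin(\alpha/\beta^2,\ \beta/\alpha^2). \tag{6}$$

*Proof* Put $\sigma=b/\beta\ge1$ and $\rho=\beta/(4\alpha)\ge\frac14\ge\varepsilon$. Let $V_1=V+\mathbb Re_1$ and $V'=V_1+\mathbb Re_2$. Define
$$q=(b,z+\sigma e_1),\qquad z'=\frac{z+\sigma e_1}{3\sigma},\qquad q'=(\beta/3,\,z'+\rho e_2),$$
and the polytopes
$$\begin{aligned}
C_1&=\operatorname{conv}\big((C+[-\varepsilon,\varepsilon]e_1)\cup\{(0,z+\tfrac\sigma2e_1),\,(0,z+\sigma e_1)\}\big),\\
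C_2&=\{(1-\theta)c+\theta q:\ c\in C_1,\ 0\le\theta\le\min\{1,3\alpha/b\}\},\\
C'&=\operatorname{conv}\big((C_2+[-\varepsilon,\varepsilon]e_2)\cup\{q'\}\big).
\end{aligned}$$
The new state consists of $V'$, $C'$, $z'$, $h'=h+\frac43\alpha e_2$ and $\mu'=\mu+\frac{10}3\alpha$.

*Conditions (4).* Since $h$ is orthogonal to $z$ and $e_1$, we have $w\le\mu+\langle h,u\rangle$ on $C_1$ and $w\le\mu+3\alpha+\langle h,u\rangle$ on $C_2$. A displacement of at most $\varepsilon$ along $e_2$ changes $\langle h',u\rangle$ by at most $\alpha/3$. At $q'$, we have $\langle h',u\rangle=\beta/3$. Hence $w\le\mu'+\langle h',u\rangle$ on $C'$. Moreover,
$$\mu'+\|h'\|\le a+\tfrac{14}3\alpha\le6\alpha,\qquad\langle h',z'\rangle=0,\qquad\|z'\|\le\frac{1/2+\sigma}{3\sigma}\le\frac12.$$

*Conditions (5).* Let $\mathcal O_1=\operatorname{cyl}_{V_1}\operatorname{conv}(C_1\cup\{q\})$, which is contained in $\mathcal O$. It contains $0$ and $[0,b]\times\{z+\sigma e_1\}$. It therefore contains $[0,\beta/3]\times\{z'\}$, and hence $q'$. Thus $\mathcal O'\subseteq\mathcal O_1\subseteq\mathcal O$. The inclusion $\mathcal I\cap S\subseteq\mathcal I'$ holds by construction.

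Every point of $C'$ is a convex combination of a point in $C+[-\varepsilon,\varepsilon]e_1+[-\varepsilon,\varepsilon]e_2$ and of new points. Each new point has $e_1$-coordinate at least $\frac13$ and an $(\mathbb R\times V)$-component of norm at most one. If the combination lies in $S$, then the total weight $\vartheta$ of the new points satisfies $\vartheta/3-\varepsilon\le\varepsilon$. Since $(1-\vartheta)C\subseteq C$, the distance to $\mathcal I$ is at most $\vartheta\le6\varepsilon$. Components in $V'^\perp$ do not affect this estimate.

*Case $\tau\le\alpha/\beta^2$.* Let $s=(w,u)=\Pi_{\mathcal O_1}(\tau,y)$ and $n=(\tau-w,y-u)\in\mathbb R\times V_1$. Write the $(\mathbb R\times V_1)$-component of $s$ as $(1-\theta)c+\theta q$ with $c\in C_1$ and $\theta\in[0,1]$. If $\theta>0$, then (3) shows that $q$ maximizes $\langle n,\cdot\rangle$ over $\mathcal O_1$. Comparing $q$ with $(0,z+\frac\sigma2e_1)$ gives
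$$(\tau-w)b\ge\tfrac\sigma2\langle u-y,e_1\rangle\ge\tfrac\sigma2(\theta\sigma-2\varepsilon).$$
Since $w\ge0$, it follows that $\theta\sigma\le2\tau\beta+2\varepsilon\le3\alpha/\beta$, that is, $\theta\le3\alpha/b$. The component therefore lies in $C_2$, as it also does when $\theta=0$. Because $\langle u,e_2\rangle=\langle y,e_2\rangle\in[-\varepsilon,\varepsilon]$, we obtain $s\in\mathcal I'\subseteq\mathcal O'\subseteq\mathcal O_1$. Hence $(\tau,y)$ is settled.

*Case $\tau\ge\beta/\alpha^2$.* Now let $s=(w,u)=\Pi_{\mathcal I'}(\tau,y)$ and $n=(\tau-w,y-u)\in\mathbb R\times V'$. Since $\tau\ge1/\alpha\ge2$ and $w\le\frac12$, we have $\tau-w\ge\frac34\tau$. Also, $\langle u-y,e_2\rangle\le\rho+\varepsilon\le2\rho$. For $0\le w'\le\beta/6$, these bounds give
$$\langle n,q'-(w',z')\rangle\ge\frac{3\beta}{4\alpha^2}\cdot\frac\beta6-2\rho^2=0.$$
Consequently, $\langle n,(w',z')-s\rangle\le\langle n,q'-s\rangle\le0$. Thus (3) holds on all of $\mathcal O'$, and $(\tau,y)$ is settled. □

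We finish the construction by inserting the hidden vertex so that Assumption 1 can be enforced.

**Lemma 4 (Completion)** *Consider an $(a,b)$-state, numbers $4/b\le\tau\le1/(4a)$ and $0\le\varepsilon\le\frac14$, and orthonormal $e_1,e_2\in V^\perp$. There is a polyhedron $K$ such that $(K,K)$ refines the state on $S$, $\|\Pi_K(\tau,0)\|=1$, and $K$ contains a point of the unit ball with $w\ge b/3$.*

*Proof* For $\sigma\in[\frac14,2]$, define
$$u_\sigma=z+\sigma e_1,\qquad K_\sigma=\operatorname{cyl}_{V+\mathbb Re_1}\operatorname{conv}\big((C+[-\varepsilon,\varepsilon]e_1)\cup\{(b,u_\sigma)\}\big).$$
A point of $K_\sigma\cap S$ has weight at most $8\varepsilon$ on the new vertex, so (5) follows as before. The point $(b,u_\sigma)/3$ belongs to $K_\sigma$ and to the unit ball.

Let $s_\sigma=(w,u)=\Pi_{K_\sigma}(\tau,0)$ and $r=\|u\|$. Let $\theta$ be the weight of the new vertex in a representation of $s_\sigma$. By (3) and (4),
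$$(\tau-w)(b-w)\le r(\|u_\sigma\|-r),\qquad w\le\theta b+\mu+\|h\|r. \tag{7}$$
Since $\tau\ge8$, we also have $\frac{15}{16}\tau\le\tau-w\le\tau$.

Suppose $\sigma=\frac14$ and $\|s_\sigma\|\ge1$. Then $r\ge\sqrt3/2>0.86$ and $\|u_\sigma\|<0.56$. From (7), we obtain the contradiction
$$0.3\,r<(\tau-w)(w-b)\le\tau(\mu+\|h\|r)\le\frac{\tau ar}{0.86}<0.3\,r.$$

Suppose instead that $\sigma=2$ and $\|s_\sigma\|\le1$. Then $2\theta-\varepsilon\le1$, so $w\le\frac58b+a$. From (7), we obtain the contradiction
$$\frac{75}{64}=\frac{15}{16}\Big(\frac32-\frac14\Big)\le(\tau-w)(b-w)\le\frac{\|u_\sigma\|^2}4\le\frac{17}{16}.$$

Hence $\|s_{1/4}\|<1<\|s_2\|$. The underlying polytopes vary continuously in the Hausdorff metric, so $s_\sigma$ is continuous in $\sigma$. Some $\sigma$ therefore gives $\|s_\sigma\|=1$. □

### 4.2 Deterministic Solvers

We now show that the exponent in Theorem 1 cannot be improved.

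**Theorem 3** *Let $X$ be separable and infinite dimensional, and let $0<t_{\min}\le t_{\max}$. For every deterministic solver with schedule $(P_1,\dots,P_N)$, there is an instance satisfying Assumption 1, with $\phi$ the indicator function of a polyhedron, on which the solver attains a fraction of at most $10^6R^{-1/(Q-2)}$.*

*Proof* Put $\Gamma=R^{1/(Q-2)}/57600$. If $\Gamma<16$, the claimed bound exceeds one, so assume $\Gamma\ge16$. Set
$$M=\frac{\Gamma}{2t_{\min}},\qquad a_0=\frac8{\Gamma^2R},\qquad b_0=\frac12.$$
Since $R=(480\cdot120\,\Gamma)^{Q-2}$ and $Q\ge4$, we have $b_0/a_0=\Gamma^2R/16\ge(120\,\Gamma)^Q$. Start from the $(a_0,b_0)$-state with $V=\{0\}$, $C=\{0\}$, $h=z=0$ and $\mu=0$.

We answer membership tests according to the current inner set. Suppose that round $j$ is submitted in an $(a,b)$-state. Put $\kappa=(b/a)^{1/(3P_j+1)}$ and consider the pairs
$$(\alpha_i,\beta_i)=(a\kappa^{3i},a\kappa^{3i+1}),\qquad i=0,\dots,P_j. \tag{8}$$
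Their intervals in (6) are $(\kappa^{-3i-2}/a,\ \kappa^{1-3i}/a)$. These $P_j+1$ intervals are disjoint, so one of them contains the first coordinate of none of the $P_j$ queries. Apply Lemma 3 to that pair with $\varepsilon=0$, choosing $e_1,e_2$ orthogonal to $V$ and to all points submitted so far. Every query of the round is now settled, and we answer it by projecting onto the new outer set.

The new ratio $b/a$ is $\kappa/36$. Let $Q_j=\prod_{i\le j}(3P_i+1)$. Since $3P_i+1\ge4$ and $36^{4/3}<120$, induction gives
$$b_j/a_j\ge36^{-4/3}(b_0/a_0)^{1/Q_j}\ge\Gamma\qquad(j\le N).$$
In particular, the pairs (8) are always admissible in Lemma 3. Moreover, $a_j$ increases and $b_j$ decreases. Hence
$$\frac4{b_N}\le\frac1{4a_N},\qquad\frac4{b_N}\le\frac4{\Gamma a_0}=Mt_{\max},\qquad\frac1{4a_N}\ge\frac\Gamma{4b_0}=Mt_{\min}.$$
We can therefore choose $\tau\in[4/b_N,1/(4a_N)]\cap[Mt_{\min},Mt_{\max}]$.

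Treat the solver's output as one more membership test. Apply Lemma 4 with this $\tau$, with $\varepsilon=0$, and with directions orthogonal to $V$ and to all submitted points. By (R1) and (R2), every answer is correct for the resulting $K$. Assumption 1 holds with $t_\star=\tau/M$, and $v\ge Mb_N/3$.

If the output was rejected, it lies outside $K$ and its decrease is $-\infty$. Otherwise, its decrease is at most $Ma_N$ by (4). The fraction is thus at most $3/\Gamma\le10^6R^{-1/(Q-2)}$. □

**Corollary 1** *In a separable infinite-dimensional space, the best fraction $\varrho$ that deterministic solvers with schedule $(P_1,\dots,P_N)$ can guarantee under Assumption 1 satisfies*
$$\tfrac12R^{-1/(Q-2)}\le\varrho\le10^6R^{-1/(Q-2)}.$$
*For every $R$, sequential Algorithm 1 guarantees the fraction $\frac12$ with at most three more evaluations than any deterministic solver with that guarantee.*

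*Proof* The first claim combines Theorems 1 and 3. If $N$ evaluations guarantee $\frac12$, then Theorem 3 gives $\log_2R\le21(4^N-2)\le4^{N+3}-2$. Theorem 1 then applies with $N+3$ evaluations and $\Gamma=2$. □

In particular, a single batch of $P$ evaluations has the exponent $1/(3P-1)$. It needs order $\log R$ evaluations to guarantee a constant fraction.

*Remark 1 (Finite Dimensions)* The proof of Theorem 3 uses infinite dimensionality only to choose orthogonal directions. It applies in $\mathbb R^n$ whenever the solver makes at most $n-2N-4$ calls in total, counting function values.

### 4.3 Randomized Solvers

Since $2\mathrm e>4$, Theorems 2 and 3 show that randomization reduces the leading constant as $R\to\infty$. The next theorem limits this gain. Its proof uses the fact that the sets in Lemma 3 do not depend on the individual queries that they settle.

**Theorem 4** *Let $X$ be separable and infinite dimensional, and let $R\ge2$. Consider the instances satisfying Assumption 1 in which $\phi$ is the indicator function of a polyhedron. Suppose that a randomized solver attains at least the fraction $\frac12$ with probability at least $p$ on each of them. Then the supremum of its expected number of evaluations over these instances is at least $p(\log_{16}\log_2R-2)$.*

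*Proof* Let $N=\lfloor\log_4(\frac1{20}\log_2R)\rfloor$. The claim is trivial if $N<1$. Otherwise, use the parameters and initial state from the proof of Theorem 3 with $P_1=\dots=P_N=1$. Then $\Gamma\ge16$, because $R^{1/(4^N-2)}\ge2^{20}$.

Fix $\eta>0$. We construct one sequence of states, independent of the seed, while simulating the solver for all seeds. Each run receives membership answers from the current inner set until it stops or submits a proximal query, which becomes *pending*. Its output again counts as a membership test.

At each of $N$ stages, (8) offers two pairs whose intervals in (6) are disjoint. Choose the pair whose interval is less likely to contain the first coordinate of a pending query. Then make two further choices.

- Choose $\varepsilon>0$, admissible in Lemma 3, so small that the probability of a rejected point lying within $8\varepsilon$ of $\mathcal I$ is at most $\eta$. This is possible because each run has finitely many rejected points, all outside the closed set $\mathcal I$.
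- Choose $e_1,e_2$ so that the probability of some submitted point lying outside $S$ is at most $\eta$. Sufficiently late members of an orthonormal sequence in $V^\perp$ have this property, since the coordinates of each submitted point tend to zero.

Discard the runs in these two exceptional events and apply Lemma 3. Answer the pending queries that satisfy (6) and continue their runs. The other queries remain pending.

After stage $N$, choose $\tau$ as in Theorem 3, choose $\varepsilon,e_1,e_2$ as above, and apply Lemma 4. This produces a single instance satisfying Assumption 1. The total probability of discarded runs is at most $\eta'=2(N+1)\eta$. By (R1) and (R2), every retained run is an initial segment of the true run on this instance.

A retained run that has stopped attains a fraction of at most $3/\Gamma<\frac12$. Such runs have probability at most $1-p$. At each stage, a query was therefore pending with probability at least $p-\eta'$. By the choice of the pair, a query was answered at that stage in a retained run with probability at least $(p-\eta')/2-\eta'$.

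The expected number of evaluations is thus at least $N(p-3\eta')/2$. Let $\eta\to0$ and note that $N/2\ge\log_{16}\log_2R-2$. □

## 5 Quadratic Models

The lower bound persists for positive definite models. Fix a self-adjoint $B$ with $0\preceq B\preceq I/t_{\max}$, and give it to the solver. Within the trust region,
$$D(s)-\frac{\Delta^2}{2t_{\max}}\le m(0)-m(s)\le D(s),$$
while $v\ge\Delta^2/t_{\max}$ by Proposition 1d. The optimal decrease in (1) is therefore at least $v/2$. Hence Theorem 3 holds for (1) with its constant doubled. This includes $B=I/t_{\max}$, which has condition number one.

For the solvers of [2], a loss already appears with one bound constraint.

*Example 1* Let $X=\mathbb R^2$, $x=0$, $\Delta=1$, $t_{\min}=1$ and $t_{\max}=R\ge2$. Take $B=I/R$ and $g=-(R,\frac12)$, and let $\phi$ be the indicator function of $\{s:s_1\le\frac12\}$. Then $s(t)=(\frac12,\frac t2)$ for $t\ge1$, so Assumption 1 holds with $t_\star=\sqrt3$.

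The spectral step length of [2, Sect. 5.1] is $R$, and $m$ decreases along the segment from $0$ to $s(R)$. The spectral Cauchy point is thus $s(R)/\|s(R)\|$, whose decrease is at most $\frac32$. It lies on the boundary. Therefore [2, Algs. 3 and 4], with the line searches described there, stop at this point whatever their iteration limit. So does [2, Alg. 2] when started from it. Since $(\frac12,0)$ gives a decrease of at least $3R/8$, these solvers attain at most $4/R$ of the optimal decrease.

Conversely, our search supplies a Cauchy point for any self-adjoint $B$. It requires a bound on $\|B\|$, but neither Assumption 1 nor any application of $B$.

**Proposition 3** *Let $\Lambda>0$ with $\Lambda\ge\|B\|$, and put $r_0=\|s(1/\Lambda)\|/\Delta$ and $h(t)=\|s(t)\|/t$. With $1+\lceil\log_4\log_2\max\{2,r_0\}\rceil$ evaluations, one can compute $s^+$ such that $\|s^+\|\le\Delta$ and*
$$m(0)-m(s^+)\ge\tfrac14h(t)\min\{th(t),\,h(t)/\Lambda,\,\Delta\}\qquad\forall\,t>0. \tag{9}$$
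*If $B\succeq\gamma I$ with $\gamma>0$, then $s^+$ also attains at least $\gamma/(2\Lambda)$ of the optimal decrease in (1).*

*Proof* Normalize $\Delta=1$. The concave function $D_\Lambda(s)=D(s)-\frac\Lambda2\|s\|^2$ bounds $m(0)-m(s)$ from below. Its path point for the parameter $\lambda$ is $s(1/(\Lambda+\lambda))$, and its global maximizer is $s_0=s(1/\Lambda)$. Let $v_\Lambda$ be its maximum over the ball.

The numbers $a=D_\Lambda(s_0)/\max\{1,r_0\}$ and $b=D_\Lambda(s_0)$ bracket $v_\Lambda$, and the point $s_0/\max\{1,r_0\}$ has value at least $a$. If $r_0>2$, apply sequential Algorithm 1 to $D_\Lambda$ with this bracket. By Lemma 2, the stated number of evaluations gives $b\le2a$. The best point found satisfies $D_\Lambda(s^+)\ge v_\Lambda/2$.

If $h(t)>0$, put $\theta=\min\{1,1/(\Lambda t),1/(th(t))\}$. Concavity and Proposition 1a give
$$v_\Lambda\ge D_\Lambda(\theta s(t))\ge\tfrac12\theta th(t)^2,$$
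which proves (9). Finally, for $\theta=\gamma/\Lambda$ and any $s$ in the ball,
$$D_\Lambda(\theta s)\ge\theta\big(D(s)-\tfrac\gamma2\|s\|^2\big)\ge\theta\big(m(0)-m(s)\big).\qquad\square$$

With $\Lambda=1+\|B\|$, inequality (9) implies the FCD condition [2, Eq. (8b)] with $\kappa_{\rm fcd}=\frac14\min\{1,t_{\min}\}$, simultaneously for all $t\ge t_{\min}$. The step can therefore be used in [2, Alg. 1] without changing its global convergence theory.

## 6 Conclusion

One proximal evaluation suffices for Cauchy decrease, but no fixed number guarantees a constant fraction of the optimal decrease independently of the safeguards. For linearized subproblems under Assumption 1, we have determined the deterministic trade-off for every schedule, up to absolute constants that we have not optimized. The lower bounds concern one subproblem with black-box access to $\phi$. They do not restrict methods that exploit an explicit description of $\phi$, and they do not count outer iterations. For randomized solvers, our upper and lower bounds have the bases $2\mathrm e$ and $16$, and closing this gap remains open.

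## References

1. Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Mathematical Programming **201**, 559–598 (2023)
2. Baraldi, R.J., Kouri, D.P.: Efficient proximal subproblem solvers for a nonsmooth trust-region method. Manuscript, Sandia National Laboratories
3. Carmon, Y., Hinder, O.: Making SGD parameter-free. In: Conference on Learning Theory (2022)
4. Garber, D.: Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026)
5. Gruntkowska, K., Li, H., Rane, A., Richtárik, P.: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002 (2025)
6. Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704 (2023)
7. Lin, C.J., Moré, J.J.: Newton's method for large bound-constrained optimization problems. SIAM Journal on Optimization **9**(4), 1100–1127 (1999)
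8. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
9. de Oliveira, I.F.D., Takahashi, R.H.C.: Efficient solvers for Armijo's backtracking problem. arXiv:2110.14072 (2021)
10. Orseau, L., Hutter, M.: Line search for convex minimization. arXiv:2307.16560 (2023)
11. Qian, X., Richtárik, P.: Broximal gradient descent: a generalization beyond the constraints. arXiv:2611.39762 (2026)
12. Wei, Y., Zhu, Z., Xia, Y.: A same-radius guarantee for projected gradient descent in convex optimization. arXiv:2612.29890 (2026)
13. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
14. Yuan, Y.: On the truncated conjugate gradient method. Mathematical Programming **87**, 561–573 (2000)
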